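# One-Call Diffusion Sampling with Exact Scores and Logarithmic Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning can make diffusion sampling much faster. Popov et al. (2022) observe that their maximum likelihood solver becomes exact when the conditioning determines the data. We find how much weaker the conditioning can be when scores are exact and only the output has to be correct. Every distribution in the ball of radius $\sqrt n$ in $\mathbb R^n$ admits a randomized label with $\tilde O(n/\varepsilon^2)$ values such that one call of the conditional denoiser on Gaussian noise samples it with per-coordinate Wasserstein error $\varepsilon$. For binary data, a label of entropy $2\log n+O(1)$ makes the call exact in the zero-noise limit. Conversely, we construct data on which every decoder that denoises a single isotropic Gaussian vector needs $n/\log^3 n$ label values to reach a small constant error. For such decoders and slowly vanishing error, the worst-case information required is $(1+o(1))\log n$ nats. The assumption of exact scores is essential.

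## 1 Introduction

A conditional Diffusion Probabilistic Model (DPM) divides the work of generation between a conditioning signal and an iterative solver. The more the signal reveals about the data, the less the solver has to do. Applications such as voice conversion, however, rely on the signal being a bottleneck. It is therefore natural to ask how little information suffices for fast sampling.

Popov et al. (2022) derive the solver that maximizes the likelihood of forward diffusion paths among a class of linear schemes. Assuming an optimally trained score network, they prove it exact for constant and isotropic Gaussian data. They connect this to practice through *strong conditioning*: given an injective function of itself, the data $X_0$ is constant. Such a signal can carry $n\log2$ nats for binary data in dimension $n$, and carries infinitely many for continuous data.

Later guarantees point the same way. For general data, $\tilde O(n)$ score calls suffice (Benton et al., 2024). This was recently improved to $\tilde O(\sqrt n)$ (Chen et al., 2026), which is optimal for approximate scores (Xun & Price, 2026). The dimension can be replaced by an intrinsic dimension (Chen et al., 2026), and there are bounds in terms of entropy (Aghapour et al., 2026). Applied to a conditional model, these results promise few steps only after the conditioning has removed nearly all of the dimension or entropy.

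We show that with exact scores a much weaker signal is enough. Every bounded distribution can be given a specially designed label, carrying about $\log n$ nats, after which the *last step* of the maximum likelihood solver turns pure noise into an accurate sample. The training objective remains ordinary denoising. We also prove that $\log n$ is optimal, including the leading constant, for decoders that denoise one isotropic Gaussian vector. Both results concern optimally trained networks, and we show that the positive one can fail under very small score errors.

Section 2 defines the model. Section 3 states the upper and lower bounds. Section 4 applies them to the schemes of Popov et al. and discusses imperfect scores, and Section 5 concludes. Proofs are in the appendices.

## 2 Labelled diffusion model

Throughout, $X_0\sim p$ takes values in $\mathbb R^n$ and $\|X_0\|\le\sqrt n$. Logarithms are natural, and $Z,\xi$ are independent standard Gaussian vectors. Like Popov et al., we regard a conditional DPM as an autoencoder.

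### 2.1 Encoder

The encoder assigns a possibly random label $J$ to $X_0$. Choosing it amounts to writing $p$ as a mixture of the laws $p_j=\operatorname{Law}(X_0\mid J=j)$. We measure its strength by the number $L$ of values of $J$, by the entropy $H(J)$, or by the mutual information. These satisfy $I(X_0;J)\le H(J)\le\log L$.

### 2.2 Decoder

Consider the variance preserving diffusion, for which $X_t$ given $X_0$ has law $\mathcal N(\gamma_tX_0,(1-\gamma_t^2)\mathrm I)$. Then $Y_t=X_t/\gamma_t$ is $X_0$ plus Gaussian noise of variance $\sigma_t^2=\gamma_t^{-2}-1$. Knowing the exact score of a data law $w$ is equivalent to knowing its denoiser

$$
D_w^\sigma(y)=\frac{\int x\,e^{-\|y-x\|^2/2\sigma^2}\,w(dx)}{\int e^{-\|y-x\|^2/2\sigma^2}\,w(dx)}.
$$

In these coordinates, the maximum likelihood step of Popov et al. from time $t$ to time $s<t$ is

$$
\hat Y_s=r\hat Y_t+(1-r)D^{\sigma_t}_{p_j}(\hat Y_t)+\sqrt{(1-r)\sigma_s^2+(1-r)^2v_t}\;\xi,\qquad r=\frac{\sigma_s^2}{\sigma_t^2}. \tag{1}
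$$

Here $v_t=\frac1n\mathbb E\operatorname{Tr}\operatorname{Var}(X_0\mid X_t,J)\le\sigma_t^2$. This optimal variance also appears in Bao et al. (2022). The experiments of Popov et al. replace $v_t$ by zero.

The last step has $r=0$. Applying it to a Gaussian vector gives a *one-call decoder*:

$$
\hat X=D^\sigma_{p_j}(\bar y+\rho Z)+\tau\xi,\qquad \bar y\in\mathbb R^n,\quad\sigma>0,\quad\rho,\tau\ge0. \tag{2}
$$

Its error is the average squared Wasserstein distance per coordinate,

$$
\mathcal E=\frac1n\,\mathbb E_J\,W_2^2\big(p_J,\operatorname{Law}(\hat X\mid J)\big).
$$

Mixing the couplings over $J$ shows that also $W_2^2(p,\operatorname{Law}(\hat X))\le n\mathcal E$.

### 2.3 Related models and techniques

Preechakul et al. (2022) found empirically that a learned latent code reduces the number of diffusion steps. Consistency models (Song et al., 2023) generate in one call, but train a map other than the denoiser. Eldan (2020) decomposes measures into components of controlled covariance at a controlled entropy cost. Our components need not have small covariance.

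At low noise a denoiser approximates projection onto the data (Permenter & Yuan, 2024). On binary data, (2) therefore tends to a perturb-and-MAP sampler (Papandreou & Yuille, 2011).

Several of our tools come from elsewhere:

- The function $g_\nu$ in Appendix A is the gradient function of mixture likelihood theory (Lindsay, 1983).
- Lemma 2 passes from closeness of convex potentials to closeness of their gradients, an idea used in optimal transport by Delalande & Mérigot (2023).
- Lemma 3 is a case of the bound on Pareto optima of Beier, Röglin & Vöcking (2007).
- Random codebooks are also the hard instances of Xun & Price (2026). There the difficulty comes from score error. Here scores are exact, and it comes from placing the codebooks in subspaces of different dimensions.

## 3 Optimal conditioning for one call

The upper bound is expressed through

$$
\lambda=\frac{\rho}{\sigma^2},\qquad B=\frac{(2\rho+1)n}{\sigma^2}+4. \tag{3}
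$$

**Theorem 1.** *Let $p$ be any distribution in the ball of radius $\sqrt n$. Consider the decoder (2) with $\bar y=0$ and the same parameters for all labels.*

*(i) For all $\sigma>0$, $\rho\ge\sigma^2$ and $\tau\ge0$ there is a label with*

$$
L\le B\log\lambda+2,\qquad H(J)\le\log B+1,\qquad \mathcal E\le\frac{4\log B+9}{\lambda}+\tau^2.
$$

*If $p$ is symmetric under $x\mapsto-x$, every $p_j$ can be taken symmetric. Alternatively, if $p$ has no atoms, $J$ can be taken to be a function of $X_0$.*

*(ii) If $p$ is supported on $\{-1,1\}^n$, there is a countably valued label with $H(J)\le2\log n+3$ such that, for every $j$ and every $\rho>0$, the vector $\lim_{\sigma\to0}D^\sigma_{p_j}(\rho Z)$ has law exactly $p_j$.*

For $\rho=1$ and $\tau\le\sigma\le1/2$, part (i) gives $\sqrt{\mathcal E}=O(\sigma\sqrt{\log(n/\sigma)})$. For comparison, solving the reverse diffusion perfectly down to level $\sigma$ and then denoising guarantees $O(\sigma)$. The label thus replaces all earlier steps at the cost of a logarithmic factor. Its law is geometric or truncated geometric and does not depend on $p$, so no additional model is needed to draw it.

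The construction repeatedly deletes the data points that Gaussian noise selects too often. Each deletion lowers a potential whose range is $O(n/\sigma^2)$ for bounded $\rho$, so half of the data survives. The law with which noise selects the survivors is nearly reproduced by its own denoiser. It becomes one component of the mixture, and the procedure is repeated on the remaining mass.

The next theorem shows that the number of labels is optimal up to logarithmic factors.

**Theorem 2.** *For all sufficiently large $n$ there is a distribution $p$ on the sphere of radius $\sqrt n$ with the following properties. Take any label $J$ and any decoder (2), whose parameters $\bar y,\rho,\sigma,\tau$ may depend on $p$ and on the label value. Then:*

*(i) If $\mathcal E\le1/500$, then $L\ge n/\log^3n$.*

*(ii) $I(X_0;J)\ge(1-240\,\mathcal E-o(1))\log n$, where $o(1)$ depends only on $n$.*

The example is a union of about $n/\log^2n$ random codebooks in nested subspaces. All codewords have the same norm and weight, but Gaussian noise prefers the codebooks of higher dimension. Up to logarithmic factors, one label value can serve only one codebook's worth of mass, whatever parameters it uses.

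Let $L^*(n,\varepsilon)$ and $I^*(n,\varepsilon)$ be the number of label values and the mutual information needed for $\mathcal E\le\varepsilon^2$ with decoders (2), in the worst case over $p$. In Theorem 1 take $\rho=1$, $\tau=0$ and $\sigma^2=\varepsilon^2/(C\log(n/\varepsilon))$ with a large constant $C$. Together with Theorem 2 this gives the following.

**Corollary.** *For fixed $0<\varepsilon^2\le1/500$ and large $n$,*

$$
\frac{n}{\log^3n}\le L^*(n,\varepsilon)\le C_\varepsilon\,n\log n\log\log n.
$$

*If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log n)$, then $I^*(n,\varepsilon)=(1+o(1))\log n$.*

## 4 Application to sampling schemes

### 4.1 Maximum likelihood sampling

The decoder (2) arises from the solvers of Popov et al. in three ways. In each, $\tau\le\sigma$ whether or not the term $v_t$ is kept.

- **One step.** Their one-step solver, started from the prior $\mathcal N(0,\mathrm I)$, is (2) with $\sigma=\sigma_1$ and $\rho=\sqrt{1+\sigma^2}$. Small $\sigma$ corresponds to a short diffusion, for which the prior is not close to $\operatorname{Law}(X_1)$.
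- **Any noise schedule.** Their class of solvers with step $h$ contains the one that leaves the prior sample unchanged until it performs the last step (1). This is (2) with $\sigma=\sigma_h$ and $\rho=\sqrt{1+\sigma^2}$.
- **Two steps from pure noise.** Let $\sigma_1\to\infty$ with $\sigma=\sigma_{1/2}\le1/2$ fixed. The first step (1) then produces $\mathcal N(\mathbb E[X_0\mid J],(\sigma^2+v_1)\mathrm I)$. For symmetric $p$, the components in Theorem 1 have mean zero, and $v_1$ is $\mathbb E\|X_0\|^2/n$ or is omitted. The theorem applies with $\rho^2=\sigma^2+v_1$ and gives $\mathcal E=O(\sigma\log(n/\sigma))$ with $O(n\sigma^{-2}\log(1/\sigma))$ labels.

We do not know whether symmetry can be dropped in the third case.

### 4.2 Imperfect scores

The decoder (2) evaluates the network at points that the forward diffusion may almost never visit. The next statement, proved in Appendix E, shows that exact scores cannot be replaced by a small training loss.

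**Proposition 1.** *Let $X_0$ have independent coordinates in $[-1,1]$, let $J$ take $L$ values, and put $Y=X_0+\sigma\xi$ with $\xi$ independent of $(X_0,J)$. For every $\eta>0$ there are functions $\tilde D_j$ such that*

$$
\sup_{j,y}\|\tilde D_j(y)-D^\sigma_p(y)\|\le\eta\sqrt n,\qquad
\mathbb E\|\tilde D_J(Y)-D^\sigma_{p_J}(Y)\|^2\le4nL\,e^{-\eta^2n/2}.
$$

Thus, when $L=e^{o(n)}$, a network with exponentially small excess loss may essentially ignore the label. For example, let $p$ be uniform on $[-1,1]^n$, with $\bar y=0$, $\rho=1$, $\tau=0$ and $\sigma\to0$. The unlabelled decoder then clips the coordinates of $Z$ to $[-1,1]$, and its error is a positive constant.

## 5 Conclusion

With exact scores, the injective conditioning considered by Popov et al. is far more than the output of their last step requires. About $\log n$ nats suffice for every bounded distribution, and no one-call decoder of the form (2) can use asymptotically fewer in the worst case. Our encoder is not claimed to be efficiently computable. It remains open how the optimal number of labels decreases when several calls are allowed.

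## A Proof of Theorem 1(i)

Let $\nu$ be a nonzero finite measure on the ball, with total mass $|\nu|$. Define

$$
k(x,z)=e^{\lambda\langle x,z\rangle-\|x\|^2/2\sigma^2},\qquad
\Lambda_\nu(z)=\log\int k(x,z)\,\nu(dx),\qquad
\nu^z(dx)=k(x,z)e^{-\Lambda_\nu(z)}\nu(dx).
$$

The mean of the posterior $\nu^z$ is $V_\nu(z):=D_\nu^\sigma(\rho z)=\nabla\Lambda_\nu(z)/\lambda$. Put

$$
g_\nu(x)=\mathbb E\big[k(x,Z)e^{-\Lambda_\nu(Z)}\big]>0.
$$

A point drawn from $\nu^Z$ has law $g_\nu\nu$. In particular $\int g_\nu\,d\nu=1$.

The proof rests on two lemmas. The first finds a set on which this density is bounded.

**Lemma 1.** *There is a Borel set $S$ with $p(S)\ge1/2$ such that $\nu=p|_S$ satisfies $g_\nu\le B$ on $S$. If $p$ is symmetric, so are $S$ and $g_\nu$.*

*Proof.* Write $F(\nu)=\mathbb E\Lambda_\nu(Z)$. Jensen's inequality and the bound $\langle x,Z\rangle\le\sqrt n\|Z\|$ give

$$
-\frac{n}{2\sigma^2}\le F(\nu)-\log|\nu|\le\lambda n. \tag{4}
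$$

Let $S_0$ be the ball. As long as $p(S_i)\ge1/2$, define

$$
\nu_i=p|_{S_i},\qquad R_i=\{x\in S_i:g_{\nu_i}(x)>B\},\qquad S_{i+1}=S_i\setminus R_i.
$$

Since $\int g_{\nu_i}d\nu_i=1$, we have $p(R_i)\le1/B\le1/4$. Moreover,

$$
F(\nu_{i+1})-F(\nu_i)=\mathbb E\log\big(1-\nu_i^Z(R_i)\big)\le-\int_{R_i}g_{\nu_i}\,dp\le-B\,p(R_i).
$$

Suppose $i$ is the first index with $p(S_i)<1/2$. Summing gives $F(\nu_0)-F(\nu_i)>B/2$. But $p(S_i)\ge1/4$, so (4) gives

$$
F(\nu_0)-F(\nu_i)\le\lambda n+\frac n{2\sigma^2}+\log4<\frac B2,
$$

a contradiction. Hence $S=\bigcap_iS_i$ has $p(S)\ge1/2$.

For $\nu=p|_S$ we have $\Lambda_{\nu_i}\downarrow\Lambda_\nu$, so $g_{\nu_i}\uparrow g_\nu$ by monotone convergence. Therefore $g_\nu\le B$ on $S$. Every step preserves symmetry. ∎

The second lemma shows that the resulting law is nearly reproduced by its own denoiser.

**Lemma 2.** *Suppose $0<|\nu|\le1$ and $g_\nu\le B$ holds $\nu$-almost everywhere. Then $w=g_\nu\nu$ satisfies*

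$$
W_2^2\big(w,\operatorname{Law}(V_w(Z))\big)<\frac n\lambda(4\log B+5).
$$

*Proof.* Let $V$ be $V_\nu$ or $V_w$. Its divergence is $\lambda$ times the trace of the posterior covariance. Together with Gaussian integration by parts, this gives

$$
0\le\operatorname{div}V\le\lambda n,\qquad \mathbb E\operatorname{div}V(Z)=\mathbb E\langle Z,V(Z)\rangle\le n. \tag{5}
$$

Draw $X$ from $\nu^Z$, so that $X\sim w$, and put $U=V_\nu-V_w$. Since $V_\nu(Z)=\mathbb E[X\mid Z]$, (5) implies

$$
\mathbb E\|X-V_w(Z)\|^2=\mathbb E\|X-V_\nu(Z)\|^2+\mathbb E\|U\|^2\le\frac n\lambda+\mathbb E\|U\|^2. \tag{6}
$$

Consider

$$
f(z)=\log B+\Lambda_\nu(z)-\Lambda_w(z)=\log\frac{B}{\int g_\nu\,d\nu^z}.
$$

Then $f\ge0$ and $\nabla f=\lambda U$. By Jensen's inequality,

$$
\mathbb Ee^{f(Z)}\le B\,\mathbb E[1/g_\nu(X)]=B|\nu|\le B.
$$

Hence $\mathbb P(f>a)\le Be^{-a}$. Integrating this tail bound gives

$$
\mathbb E(f-a)_+\le Be^{-a},\qquad(\mathbb Ef^2)^{1/2}\le\log B+\sqrt2. \tag{7}
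$$

The field $U$ and its derivative are bounded, so we may integrate by parts again. Using $f\ge0$, $\operatorname{div}V_\nu\ge0$ and $\|U\|\le2\sqrt n$,

$$
\lambda\,\mathbb E\|U\|^2=\mathbb E\big[f\,(\langle Z,U\rangle-\operatorname{div}U)\big]
\le2\sqrt n\,\mathbb E[f\|Z\|]+\mathbb E[f\operatorname{div}V_w].
$$

By Cauchy–Schwarz and (7), the first term is at most $2n(\log B+\sqrt2)$. For the second, write $f\le a+(f-a)_+$ with $a=\log(B\lambda)\ge0$. By (5) and (7), it is at most

$$
an+\lambda nBe^{-a}=n(\log(B\lambda)+1).
$$

Since $\lambda\le B$, the right side of (6) is at most $\frac n\lambda(4\log B+2+2\sqrt2)$. ∎

*Proof of Theorem 1(i).* For any law $q$ on the ball, the lemmas provide a law $w\le Bq$ satisfying the bound of Lemma 2. Start from $q_0=p$, let $w_j$ be this law for $q_j$, and define the probability measure $q_{j+1}$ by

$$
q_j=\tfrac1B\,w_j+\big(1-\tfrac1B\big)q_{j+1}. \tag{8}
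$$

With $m=\lceil B\log\lambda\rceil$ we obtain

$$
p=\sum_{j=0}^{m-1}\tfrac1B\big(1-\tfrac1B\big)^jw_j+\big(1-\tfrac1B\big)^mq_m.
$$

Let $J$ be the index of the component. It takes $m+1\le B\log\lambda+2$ values. Its law is that of a truncated geometric variable, and the untruncated variable has entropy

$$
\log B+(B-1)\log\tfrac B{B-1}\le\log B+1.
$$

The last component has weight at most $1/\lambda$ and squared error at most $4n$. Lemma 2 covers the others. Hence $\mathcal E<(4\log B+9)/\lambda$ for $\tau=0$, and independent centred noise adds at most $\tau^2$. If $p$ is symmetric, so are all $w_j$ and $q_j$.

Finally, suppose $p$ has no atoms. Partition the ball into finitely many cells of small diameter. Split each cell $Q$ into Borel parts of masses $\mathbb P(X_0\in Q,J=j)$, and label each point by its part. This deterministic label has the same law as $J$.

As the diameters tend to zero, its conditional laws converge weakly to the $p_j$. Their denoisers are uniformly bounded and converge pointwise, so the errors converge. The bound above was strict, so it holds for a fine enough partition. ∎

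## B Proof of Theorem 1(ii)

Fix an ordered list of distinct points of $\{-1,1\}^n$. Call $x$ a *record* if $\langle x,Z\rangle>\langle y,Z\rangle$ for all earlier $y$. Ties have probability zero. The following bound is a special case of Beier et al. (2007); we include a proof with an explicit constant.

**Lemma 3.** *The expected number of records is at most $3n^2$.*

*Proof.* Fix a coordinate $i$ and a sign $s$. We count pairs of consecutive records $y,x$ with $y_i=s$ and $x_i=-s$.

Condition on all coordinates of $Z$ except $Z_i$, and put $u(x)=\sum_{l\ne i}x_lZ_l$. Add $sZ_i$ to all values $\langle x,Z\rangle$. Points with $x_i=-s$ now have value $u(x)$, and the others have value $u(x)+\zeta$. Here $\zeta=2sZ_i$ has density at most $1/(2\sqrt{2\pi})$.

Let $x^1,\dots,x^m$ be the records of the sublist with $x_i=-s$, with values $u_1<\dots<u_m$. Let $v_k$ be the largest $u(y)$ among points $y$ preceding $x^k$ with $y_i=s$, or $-\infty$ if there are none. None of these depends on $\zeta$.

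A counted pair ends at some $x^k$. If $k\ge2$, this requires $u_{k-1}<v_k+\zeta<u_k$. Since $u_m-u_1\le2\sum_{l\ne i}|Z_l|$, the expected number of counted pairs is at most

$$
1+\frac{\mathbb E(u_m-u_1)}{2\sqrt{2\pi}}\le1+\frac{n-1}\pi\le n.
$$

Every pair of consecutive records is counted for some $(i,s)$. The expected number of records is therefore at most $1+2n^2$. ∎

*Proof of Theorem 1(ii).* For nonempty $S\subseteq\{-1,1\}^n$, let $\omega_S$ be the law of $\arg\max_{x\in S}\langle x,Z\rangle$. Its support is $S$, because $x$ is the maximizer when $Z$ is near $x$. All points have equal norm, so $D^\sigma_{\omega_S}(\rho Z)$ converges almost surely to this maximizer as $\sigma\to0$. Thus $\omega_S$ is reproduced exactly.

We claim that every law $q$ on the cube satisfies $\omega_S\le3n^2q$ for some $S$. Otherwise, start from $S_0=\operatorname{supp}q$ and repeatedly remove a point $x_i\in S_i$ with $\omega_{S_i}(x_i)>3n^2q(x_i)$, until nothing is left. List the points in reverse order of removal. Then $\omega_{S_i}(x_i)$ is the probability that $x_i$ is a record. These probabilities sum to more than $3n^2$, contradicting Lemma 3.

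Now iterate (8) indefinitely, with $3n^2$ in place of $B$. This writes $p$ as a geometric mixture of laws $\omega_S$, with $H(J)\le\log(3n^2)+1\le2\log n+3$. ∎

## C The hard distribution

In Appendices C and D, $n$ is large, $c$ and $C$ denote positive absolute constants, and $o(1)$ terms are bounded by functions of $n$ alone. Put

$$
\ell=\log n,\quad b=\lceil\ell^2\rceil,\quad K=\Big\lfloor\frac n{2b}\Big\rfloor,\quad M=\lceil e^{n/200}\rceil,\quad d_k=n-(K-k)b\quad(1\le k\le K).
$$

Let $P_k$ be the projection onto the first $d_k$ coordinates, and let $\pi_k$ be the uniform law on the sphere of radius $\sqrt n$ in its range. The codebook $\mathcal A_k$ consists of $M$ independent samples from $\pi_k$. The law $p$ is uniform on $\mathcal A=\bigcup_k\mathcal A_k$.

Define $t_k>0$ and $T_k$ by

$$
(1-t_k^2)^{d_k/2}=1/M,\qquad T_k(z)=\sqrt n\,t_k\|P_kz\|.
$$

Since $n/2\le d_k\le n$, we have $0.099\le t_k\le0.15$.

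We use the following standard facts about a uniform unit vector $u\in\mathbb R^d$, where $n/2\le d\le n$ (see Ledoux, 2001, for concentration).

- **(S1)** The density of $u_1$ is at most $\sqrt d$, and $\mathbb P(u_1\ge t)\le e^{-dt^2/2}$ for $t\ge0$.
- **(S2)** For $t\in[0.05,0.5]$, $\mathbb P(u_1\ge t)$ is within constant factors of $d^{-1/2}(1-t^2)^{d/2}$.
- **(S3)** If a set has measure at least $n^{-2}$, its $C\sqrt{\ell/n}$-neighbourhood has measure at least $1-n^{-3}$.

We also use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets cuts at most $\mathsf S$ subsets out of any $2M$ points. Let $N_F$ count how many of $M$ independent samples from $\pi$ fall in $F$. Then, for $a>0$,

$$
\mathbb P\big(\exists F:\ N_F-M\pi(F)>\sqrt{aN_F}\big)\le4\,\mathsf S\,e^{-a/4}. \tag{9}
$$

**Lemma 4.** *The codebooks can be chosen so that:*

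*(a) $\langle x,x'\rangle\le n/4$ for any two of the $KM$ codewords;*

*(b) $|\mathcal A_k\cap F|\le2M\pi_k(F)+n^3$ for every $k$ and every intersection $F$ of two half-spaces.*

*Fix such codebooks. For any subsets $\mathcal A_k'\subseteq\mathcal A_k$ of size at least $M/n^2$, given for some or all $k$, there is a set $\Omega$ with $\mathbb P(Z\in\Omega)=1-o(1)$ such that for $z\in\Omega$ and all relevant $k$:*

*(c) $\max_{x\in\mathcal A_k}\langle x,z\rangle\le T_k(z)+C\ell$ and $\max_{x\in\mathcal A'_k}\langle x,z\rangle\ge T_k(z)-C\ell$;*

*(d) $T_{k+1}(z)-T_k(z)\ge cb$.*

*Proof.* **Properties (a) and (b).** By (S1), (a) fails with probability at most $(KM)^2e^{-n/64}=o(1)$. Half-spaces have VC dimension $n+1$, so their pairwise intersections have $\mathsf S\le(2M+1)^{2(n+1)}=e^{O(n^2)}$. Apply (9) with $a=n^3$ and use $\sqrt{aN_F}\le(a+N_F)/2$. This gives (b) with probability $1-o(1)$.

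**Property (c).** Fix $k$, rescale its codewords to unit length, and write $\pi$ for the uniform law on that unit sphere. Let $\phi(t)=\pi(u_1\ge t)$ and $\delta=500\ell/n$. Near $t_k$, the derivative of $\frac{d_k}2\log(1-t^2)$ is at most $-n/25$. Hence (S2) gives

$$
M\phi(t_k+\delta)\le n^{-19},\qquad M\phi(t_k-\delta)\ge n^{19}.
$$

By the first inequality, $\max_{\mathcal A_k}\langle x,u\rangle\le t_k+\delta$ outside a set of $u$ of measure at most $n^{-19}$.

For the lower bound put $t=t_k-\delta$, $\phi=\phi(t)$ and $\delta'=C_1\ell/n$, where $C_1$ is a large constant. Suppose that

$$
E=\Big\{u:\max_{x\in\mathcal A_k'}\langle x,u\rangle<t-\delta'\Big\}
$$

has measure at least $n^{-2}$. Let $N(u)$ count the points $x\in\mathcal A_k'$ with $\langle x,u\rangle\ge t$. Then

$$
\int N\,d\pi=|\mathcal A'_k|\,\phi\ge M\phi/n^2. \tag{10}
$$

By (b), $N(u)\le3M\phi$ for all $u$. By (S3), all $u$ outside a set of measure $n^{-3}$ are within $r=C\sqrt{\ell/n}$ of some $u'\in E$.

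For such a pair write $u'=\alpha u+e$, where $e\perp u$, $\|e\|\le r$ and $\alpha\ge1-r^2/2$. Every point counted by $N(u)$ lies in

$$
F=\{x:\langle x,u\rangle\ge t,\ \langle x,u'\rangle<t-\delta'\}.
$$

Take $C_1$ so large that $r^2\le\delta'$. Then $x\in F$ implies $\langle x,e\rangle<-\delta'/2$. For $x\sim\pi$, given $\langle x,u\rangle$, the component orthogonal to $u$ is uniform on a sphere of radius at most one. By (S1), for large $C_1$,

$$
\pi(F)\le\phi\exp\Big(-\frac{(d_k-1)\delta'^2}{8r^2}\Big)\le\frac{\phi}{n^3}.
$$

Now (b) gives $N(u)\le3M\phi/n^3$ for these $u$. Altogether $\int N\,d\pi\le6M\phi/n^3$, contradicting (10). Therefore $\pi(E)<n^{-2}$.

Apply both bounds to $u=P_kZ/\|P_kZ\|$ and take a union bound over $k$. On the event $\|Z\|\le2\sqrt n$, undoing the rescaling multiplies $\delta$ and $\delta'$ by at most $2n$. This proves (c).

**Property (d).** Put $Q_k=\|P_kZ\|^2$. Since $b/\ell\to\infty$, chi-square concentration and a union bound show that, with probability $1-o(1)$, for all $k$,

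$$
Q_k=(1+o(1))d_k,\qquad Q_{k+1}-Q_k=(1+o(1))b.
$$

We have $T_k^2=n\,\psi(d_k)Q_k$ with $\psi(d)=1-M^{-2/d}$. Therefore

$$
T_{k+1}^2-T_k^2=nb\big(\psi(d_k)+d_k\psi'(d_k)+o(1)\big)=nb\big(1-(1+s)e^{-s}+o(1)\big),
$$

where $s=2\log M/d_k\ge0.01$. The bracket is at least a positive constant. Since $T_{k+1}+T_k\le n$, (d) follows. ∎

## D Proof of Theorem 2

The main step is to show that any law reproduced by a one-call decoder is concentrated on a small part of the data.

**Lemma 5.** *Let $w$ be any law on $\mathcal A$. Let $\hat X=D_w^\sigma(\bar y+\rho Z)+\tau\xi$ and $e=W_2^2(w,\operatorname{Law}(\hat X))/n$. There is a set $\mathcal W\subseteq\mathcal A$ with*

$$
p(\mathcal W)\le\frac{\ell^3}{2n},\qquad w(\mathcal W)\ge1-240e-o(1).
$$

*Proof.* Extend an optimal coupling so that $X\sim w$ and $(Z,\xi)$ are defined on one probability space. Write $D=D^\sigma_w(\bar y+\rho Z)$.

**Step 1: the posterior concentrates on $X$.** By Markov's inequality, $\|\hat X-X\|^2\le2en$ with probability at least $1/2$.

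Suppose $\tau^2>8e$. Given $Z$, the probability that $\hat X$ falls in a fixed ball of radius $\sqrt{2en}$ is at most $\mathbb P(\|\xi\|^2\le n/4)\le e^{-0.3n}$. A union bound over the $KM$ codewords gives a contradiction.

Thus $\tau^2\le8e$, and $\mathbb E\|D-X\|^2\le(1+\sqrt8)^2en\le15en$. The event

$$
G=\{\|D-X\|\le\sqrt n/4\}
$$

therefore has probability at least $1-240e$. On $G$ we have $\langle D,X\rangle\ge3n/4$. By Lemma 4(a), the posterior then gives $X$ mass at least $2/3$. All codewords have equal norm, so this posterior is proportional to

$$
w(x)\,e^{\langle x,\theta\rangle+\lambda\langle x,Z\rangle},\qquad\theta=\bar y/\sigma^2,\quad\lambda=\rho/\sigma^2.
$$

**Step 2: small $\lambda$.** Let $\mathcal O=\{x:w(x)>np(x)\}$, so that $p(\mathcal O)\le1/n$. Suppose $\lambda\le1/1000$, and choose $u$ with

$$
w(\langle x,\theta\rangle>u)\le1/n\le w(\langle x,\theta\rangle\ge u).
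$$

If $X\notin\mathcal O$, $\langle X,\theta\rangle\le u$ and $\|Z\|\le2\sqrt n$, then the posterior mass of $X$ is at most $n^2e^{4\lambda n}/M=o(1)$, so $G$ fails. Hence $w(\mathcal O)\ge\mathbb P(G)-o(1)$, and $\mathcal W=\mathcal O$ works. From now on $\lambda>1/1000$.

**Step 3: reduction to a maximization.** Put

$$
a=\theta/\lambda,\qquad \mathcal R=\{x:p(x)/n\le w(x)\le np(x)\}.
$$

Points outside $\mathcal O\cup\mathcal R$ have total $w$-mass at most $1/n$. On $\mathcal R$, the function $\log w$ varies by at most $2\ell$. So on $G\cap\{X\in\mathcal R\}$, the pair $(x,z)=(X,Z)$ satisfies

$$
\langle x,a+z\rangle\ge\max_{x'\in\mathcal R}\langle x',a+z\rangle-2000\,\ell. \tag{11}
$$

Let $m=\lceil M/n^2\rceil$, and call $k$ *active* if $|\mathcal R\cap\mathcal A_k|\ge2m$. For active $k$, let $\mathcal A_k'$ consist of $m$ points of $\mathcal R\cap\mathcal A_k$ with the largest values of $\langle x,a\rangle$. Let $q_k$ be the smallest of these values. Take $\Omega$ from Lemma 4 for these subsets.

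Discard from $\mathcal R$ all inactive codebooks and all sets $\mathcal A_k'$. The discarded points have $p$-mass at most $3/n^2$, hence $w$-mass at most $3/n$. Let $\mathcal W_0$ be the set of remaining points $x$ that satisfy (11) for some $z\in\Omega$. Then $\mathcal W=\mathcal O\cup\mathcal W_0$ satisfies

$$
w(\mathcal W)\ge\mathbb P(G)-\mathbb P(Z\notin\Omega)-4/n\ge1-240e-o(1).
$$

**Step 4: $\mathcal W_0$ lies in thin slabs.** Let $x\in\mathcal W_0\cap\mathcal A_k$, and let $z\in\Omega$ satisfy (11). Compare $x$ with the point of $\mathcal A'_i$ that maximizes $\langle\cdot,z\rangle$. By Lemma 4(c), for every active $i$,

$$
q_k\ge\langle x,a\rangle\ge q_i+T_i(z)-T_k(z)-C\ell. \tag{12}
$$

Taking $i=k$ gives

$$
\mathcal W_0\cap\mathcal A_k\subseteq\{x:q_k-C\ell\le\langle x,a\rangle\le q_k\}. \tag{13}
$$

Put $s_k=\|P_ka\|$, which is nondecreasing in $k$. We claim that $|q_k|\le4s_k\sqrt\ell$ for active $k$. This is clear if $s_k=0$. Otherwise, by (S1), each half-space $\{\pm\langle x,a\rangle\ge4s_k\sqrt\ell\}$ has $\pi_k$-measure at most $n^{-4}$. By Lemma 4(b), it contains fewer than $m$ points of $\mathcal A_k$. But at least $m$ points have $\langle x,a\rangle\ge q_k$ and at least $m$ have $\langle x,a\rangle\le q_k$, which proves the claim.

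If $\mathcal W_0$ is empty we are done. Otherwise let $k_0$ be the first index whose codebook meets $\mathcal W_0$. For active $i>k_0$, the claim, (12) and Lemma 4(d) give

$$
8s_i\sqrt\ell\ge q_{k_0}-q_i\ge c(i-k_0)b-C\ell\ge\tfrac c2(i-k_0)b.
$$

By the density bound in (S1), the slab (13) for codebook $i$ has $\pi_i$-measure at most

$$
\frac{C\ell}{s_i}\le\frac{C\ell^{3/2}}{(i-k_0)b}.
$$

Count all of $\mathcal A_{k_0}$, and apply Lemma 4(b) to the other slabs. This yields

$$
p(\mathcal W_0)\le\frac1K\Big(1+\sum_{r=1}^K\Big(\frac{C\ell^{3/2}}{rb}+\frac{n^3}M\Big)\Big)\le\frac{C\ell^{5/2}}n.
$$

Adding $p(\mathcal O)\le1/n$ proves the lemma for large $n$. ∎

*Proof of Theorem 2.* Apply Lemma 5 to each $p_j$, with its own decoder parameters and error $e_j$, and call the resulting set $\mathcal W_j$.

For (i), note that $\mathbb P(J=j)\,p_j\le p$. If $\mathcal E\le1/500$, then

$$
\frac12\le1-240\,\mathcal E-o(1)\le\sum_j\mathbb P(J=j)\,p_j(\mathcal W_j)\le\sum_jp(\mathcal W_j)\le\frac{L\ell^3}{2n}.
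$$

For (ii), apply the data processing inequality to the indicator of $\mathcal W_j$:

$$
\operatorname{KL}(p_j\|p)\ge p_j(\mathcal W_j)\log\frac{2n}{\ell^3}-\log2\ge(1-240e_j-o(1))\,\ell-3\log\ell-\log2.
$$

Averaging over $J$ completes the proof. ∎

## E Proof of Proposition 1

Given $Y=y$, the coordinates of $X_0$ are still independent and lie in $[-1,1]$. Put $\Delta_j(y)=D^\sigma_{p_j}(y)-D_p^\sigma(y)$. Jensen's inequality and Hoeffding's lemma give, for every vector $\theta$,

$$
\mathbb P(J=j\mid Y=y)\,e^{\langle\theta,\Delta_j(y)\rangle}\le\mathbb E\big[e^{\langle\theta,X_0-D_p^\sigma(y)\rangle}\mid Y=y\big]\le e^{\|\theta\|^2/2}.
$$

Choosing $\theta=\Delta_j(y)$ gives $\mathbb P(J=j\mid Y=y)\le e^{-\|\Delta_j(y)\|^2/2}$. Summing over $j$,

$$
\mathbb P\big(\|\Delta_J(Y)\|>\eta\sqrt n\big)\le Le^{-\eta^2n/2}.
$$

Define $\tilde D_j(y)=D^\sigma_{p_j}(y)$ if $\|\Delta_j(y)\|\le\eta\sqrt n$, and $\tilde D_j(y)=D^\sigma_p(y)$ otherwise. The first claim holds by construction. The second follows from $\|\Delta_j\|^2\le4n$. ∎
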